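# The Price of Dropping the Mean from the Optimal Feedback of a Variance-Penalized Linear-Quadratic Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the terminal variance is added to the cost of a linear-quadratic problem, the optimal feedback found by Yong uses both the state and its mean. We determine what is lost if a single feedback of time and state alone, Borel measurable and of linear growth, must serve all initial states. For scalar constant-coefficient systems with additive noise and normalized variance weight $\gamma$, the normalized price of the penalty is $\log(1+\gamma)$ when the mean is available. Without it, the best worst-case price is $(\pi+o(1))\sqrt\gamma$ as $\gamma\to\infty$, and affine feedback achieves only $\gamma$. The first two asymptotics also hold for Yong's example with multiplicative noise, on horizons $T=o(\gamma^{-1/2})$ and for feedback bounded by a multiple of the state. The constant $\pi$ comes from a sharp martingale inequality. In the additive case the loss is a worst-case phenomenon: its average over initial states can be kept bounded.

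## 1. Introduction.

Let $W(\cdot)$ be a one-dimensional standard Brownian motion, and let $\mathcal U[0,T]$ be the space of square-integrable real processes that are progressively measurable for its augmented filtration. We consider two scalar controlled stochastic differential equations on $[0,T]$:

$$dX(s)=[aX(s)+bu(s)]\,ds+\sigma\,dW(s),\qquad X(0)=x,\tag{1.1}$$

$$dX(s)=bu(s)\,ds+X(s)\,dW(s),\qquad X(0)=x.\tag{1.2}$$

The coefficients are constants, with $b\ne0$ and $\sigma>0$. The standard linear-quadratic (LQ, for short) cost and its modification are

$$J_0(x;u)=\mathbb E\Big[\int_0^T(q_0X^2+u^2)\,ds+g_0X(T)^2\Big],\qquad \widehat J_0(x;u)=J_0(x;u)+g\operatorname{var}[X(T)],$$

where $q_0,g_0\ge0$ and $g>0$. Let $(\bar X_0,\bar u_0)$ be the optimal pair for $J_0$.

Yong [20] solved the mean-field LQ problem by means of two Riccati equations, with the minimization of $\widehat J_0$ as a motivating case. Equation (1.2) with $q_0=0$ is the example that closes his paper. Equation (1.1) belongs to his class once $\sigma$ is regarded as a second, constant state component. In both cases his optimal control is

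$$\bar u=-bP\,(\bar X-\mathbb E[\bar X])-b\Pi\,\mathbb E[\bar X],\tag{1.3}$$

with gains $P(\cdot),\Pi(\cdot)$ that do not depend on $x$.

Neither (1.1) nor (1.2) contains a mean-field term, and $\mathbb E[\bar X(s)]$ cannot be read off the current state. To run (1.3), a controller has to remember where the system started. We ask whether Yong's representation can be improved to one without the mean, at least approximately, if nonlinear feedback is allowed. We work under one of the following assumptions.

**(H1)** The state equation is (1.1). A *state feedback* is a Borel function $\varphi$ with $|\varphi(s,x)|\le C_\varphi(1+|x|)$. For $x\in\mathbb R$, set

$$\Delta(x;u)=\frac{b^2}{\sigma^2}\big[\widehat J_0(x;u)-J_0(x;\bar u_0)\big],\qquad \gamma=\frac{b^2g}{\sigma^2}\operatorname{var}[\bar X_0(T)].$$

**(H2)** The state equation is (1.2), and $q_0=0$. A *state feedback* is a Borel function $\varphi$ with $|\varphi(s,x)|\le C_\varphi|x|$. For $x\ne0$, set

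$$\Delta(x;u)=\frac{b^2}{x^2}\big[\widehat J_0(x;u)-J_0(x;\bar u_0)\big],\qquad \gamma=b^2gT.$$

No bound is placed on $C_\varphi$. We call $\Delta$ the *price* of the penalty, and write $\Delta(x;\varphi)$ when $u(s)=\varphi(s,X(s))$. The price $\Delta_{\rm MF}=\inf_u\Delta(x;u)$ of (1.3) does not depend on $x$.

**Problem (SF).** Determine $\displaystyle\Delta_{\rm SF}=\inf_\varphi\sup_x\Delta(x;\varphi)$.

Let $\Delta_{\rm AF}$ be the same quantity with $\varphi$ affine in the state. Under (H1), we prove

$$\Delta_{\rm MF}=\log(1+\gamma),\qquad \Delta_{\rm SF}=(\pi+o(1))\sqrt\gamma\quad(\gamma\to\infty),\qquad \Delta_{\rm AF}=\gamma.\tag{1.4}$$

Thus dropping the mean raises the price exponentially. Under (H2), with $b,g_0$ fixed, $\gamma\to\infty$ and $T\sqrt\gamma\to0$, the three prices are asymptotic to $\log\gamma$, $\pi\sqrt\gamma$ and $\gamma/(1+\gamma T)$.

The supremum over $x$ is essential. For one known $x$, (1.3) is itself an affine state feedback. Under (H1), there is even a single state feedback whose price, averaged over $x$, is $\log(1+\gamma)+O(1)$.

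For his example with $g_0>0$, Yong bounds the unnormalized price by $(g/g_0)J_0(x;\bar u_0)$. The state feedback $-bPX$ already meets this bound, so it does not show whether the mean is needed. His theory has been extended to infinite horizons by Huang–Li–Yong [4], to open-loop and closed-loop solvability by Sun [15] and Li–Sun–Yong [10], and to random coefficients by Xiong–Xu [19]. In these works the controller may use the mean or the initial data. The same holds in covariance steering; see Chen–Georgiou–Pavon [2] and Liu–Tsiotras [13].

The advantage of nonlinear control under imperfect recall goes back to Witsenhausen [18]. For his two-stage problem, Mitter–Sahai [14] showed that quantization can beat linear control by an unbounded factor, and Grover–Park–Sahai [3] proved optimality of lattice strategies within a constant factor. Multistage versions were studied by Lipsa–Martins [12] and Zhu–Başar [21]. The idea closest to our upper bound appears in Kilpatrick–Ermentrout–Doiron [6], where a periodic potential protects a stored value against diffusion and the number of wells is optimized. Our main contribution is the matching lower bound, with the exact constant, over all time-dependent measurable feedback in the above classes. We know of no earlier lower bound for Problem (SF) beyond $\Delta_{\rm SF}\ge\Delta_{\rm MF}$.

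Section 2 introduces a canonical problem and estimates the energy needed to confine a diffusion. Section 3 proves the martingale inequality. Section 4 gives the bounds for the canonical problem, including the order $\sqrt\gamma$ in every dimension. Section 5 returns to (1.1) and (1.2).

## 2. Preliminaries.

For $\kappa>0$ let $e_\kappa(y)=(e^{\kappa y}-1)/\kappa$, and let $e_0(y)=y$. The canonical state equation and cost are

$$dY(t)=\psi(t,Y(t))\,dt+dW(t),\quad t\in[0,1],\qquad Y(0)=y,\tag{2.1}$$

$$K_{\gamma,\kappa}(y;\psi)=\mathbb E\int_0^1e^{2\kappa(Y(t)-y)}\psi(t,Y(t))^2dt+\gamma\operatorname{var}[e_\kappa(Y(1)-y)].\tag{2.2}$$

Assumption (H1) will lead to $\kappa=0$, and (H2) to $\kappa=\sqrt T$. Let $\Psi_0$ be the set of Borel functions $\psi$ of linear growth in $y$, uniformly in $t$. For $\kappa>0$, let $\Psi_\kappa$ be the set of bounded Borel functions.

By Veretennikov [16], equation (2.1) with bounded Borel drift has a unique strong solution, in any dimension. Localization extends this to $\Psi_0$. The solution is strong Markov, has moments of all orders, and its law is given by Girsanov's formula [5, Corollary 3.5.16]. The letter $C$ denotes constants that are absolute unless stated otherwise.

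**Lemma 2.1.** *For $\psi\in\Psi_\kappa$, the function $M(t,y)=\mathbb E[e_\kappa(Y(1))\mid Y(t)=y]$ is continuous, and $M(t,Y(t))$ is a square-integrable martingale for every initial state. For $\kappa=0$, the same holds in $\mathbb R^n$.*

*Proof.* The martingale property follows from the Markov property. Put $B^{t,y}(s)=y+W(s)-W(t)$. The map

$$(t,y)\mapsto \mathbf 1_{\{s>t\}}\psi(s,B^{t,y}(s))\in L^2(ds\times d\mathbb P)$$

is continuous. This is clear for continuous $\psi$ of compact support. The general case follows by approximation, since $B^{t,y}(s)$ has Gaussian tails and a density that is bounded when $s-t$ is bounded below.

Hence the Girsanov densities are continuous in probability in $(t,y)$. They have mean one, so they are continuous in $L^1$. The law of $Y(1)$ is therefore weakly continuous in $(t,y)$. The second moment of $e_\kappa(Y(1))$ is locally bounded in $(t,y)$, so $M$ is continuous. ∎

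The next lemma is a form of the usual entropy and Feynman–Kac estimate.

**Lemma 2.2.** *Let $\ell\ge2$ and $A\ge1$. Let $V:[0,\ell]\times\mathbb R^n\to[0,\infty)$ be Borel and locally bounded, and let $\mu:[0,\ell]\to[0,A]$ be Borel. Suppose*

$$\int\big(|\nabla f|^2+V(t,\cdot)f^2\big)\ge\mu(t)\int f^2,\qquad t\in[0,\ell],\quad f\in C_c^\infty(\mathbb R^n).\tag{2.3}$$

*Let $d\xi=v\,dt+dW$ in $\mathbb R^n$, with $\xi(0)$ deterministic and $v$ progressively measurable and square-integrable. Then*

$$\mathbb E\int_0^\ell\big(|v|^2+V(t,\xi(t))\big)dt\ge\int_0^\ell\mu(t)\,dt-C_{n,A}\log\ell.\tag{2.4}$$

*Proof.* Let $B=\xi(0)+W$. The relative entropy of the law of $\xi$ with respect to that of $B$ is at most $\frac12\mathbb E\int|v|^2$; see [9]. By the Gibbs variational inequality, the left side of (2.4) is at least $-2\log\mathcal Z$, where

$$\mathcal Z=\mathbb E\exp\Big(-\frac12\int_0^\ell V(t,B(t))\,dt\Big).$$

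Let $O$ be the open cube with center $\xi(0)$ and side $2\sqrt A\,\ell$. The probability that $B$ leaves $O$ by time $\ell$ is at most $2ne^{-A\ell/2}$. Let $U(t,z)$ be the expectation of $\exp(-\frac12\int_t^\ell V)$ over paths that start at $(t,z)$ and stay in $O$.

By the Feynman–Kac formula, $U$ is the weak solution of $2U_t+\nabla^2U=VU$ in $O$, with zero boundary values and $U(\ell,\cdot)=1$. In the norm of $L^2(O)$,

$$\frac d{dt}\|U\|^2=\int_O\big(|\nabla U|^2+VU^2\big)\ge\mu\|U\|^2.$$

The heat kernel at time $1$ has $L^2$ norm less than $1$, so $U(0,\xi(0))\le\|U(1,\cdot)\|$. Consequently,

$$\mathcal Z\le\big[(2\sqrt A\,\ell)^{n/2}e^{A/2}+2n\big]\exp\Big(-\frac12\int_0^\ell\mu\,dt\Big),$$

which gives (2.4). ∎

In one dimension, we verify (2.3) as follows. Here $|D|$ denotes Lebesgue measure.

**Lemma 2.3.** *Let $D\subset\mathbb R$ be a Borel set with $|D|<\infty$, and let $\varepsilon>0$. Then*

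$$\int f'^2+\frac{\pi^2}{\varepsilon^2}\int_{D^c}f^2\ge\frac{\pi^2}{(|D|+\varepsilon)^2}\int f^2,\qquad f\in C_c^\infty(\mathbb R).$$

*Proof.* Put $k=\pi/(|D|+\varepsilon)$ and

$$q(z)=k\tan\big(k\,|D\cap(-\infty,z]|-k|D|/2\big).$$

The function $q$ is Lipschitz, and $\int(f'+qf)^2\ge0$ gives $\int f'^2\ge\int(q'-q^2)f^2$. Almost everywhere on $D$, we have $q'-q^2=k^2$. Almost everywhere on $D^c$, we have $q'=0$ and

$$k^2+q^2\le\frac{k^2}{\cos^2(k|D|/2)}=\frac{k^2}{\sin^2(k\varepsilon/2)}\le\frac{\pi^2}{\varepsilon^2}.$$

The inequality follows. ∎

## 3. A Martingale Inequality.

Suppose that rewards are offered at prescribed times on short intervals, with total reward $\beta$ per unit length. A martingale collects the rewards it visits and pays its variance. We show that there is a starting point from which no martingale gains much more than $\beta^2$. The gain is controlled by repeated convexification, as in Aumann–Maschler [1]. The main step is to find a functional that grows by essentially at most $\delta$ when a reward $\delta$ is added.

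Fix $\eta>0$. Let $\mathcal G$ be the set of continuous functions $\Gamma:\mathbb R\to[\eta,\infty)$ such that:

- $\Gamma=\eta$ outside a bounded set;
- $\Gamma$ is piecewise polynomial, with finitely many pieces;
- $U(z)=z^2+\Gamma(z)$ is convex.

The conjugate $w(y)=\sup_z[2yz-U(z)]$ is finite and convex, and $U(z)=\sup_y[2yz-w(y)]$. Given a compact interval $I$ and $\delta>0$, define

$$U_I(z)=\max_{y\in I}[2yz-w(y)],\qquad \widetilde\Gamma(z)=\max\{U(z),U_I(z)+\delta\}-z^2.\tag{3.1}$$

The function $U_I$ is the upper envelope of the supporting lines of $U$ with slopes in $2I$. It equals $U$ on a nonempty compact interval and is affine on either side. Hence $\widetilde\Gamma\in\mathcal G$. Its conjugate $\widetilde w$ is defined in the same way as $w$, and

$$\Gamma\le\widetilde\Gamma\le\Gamma+\delta,\qquad \widetilde w\le w-\delta\mathbf 1_I.\tag{3.2}$$

We introduce

$$F(s,\rho)=\frac{(s-\rho^2)^+}{\sqrt s},\qquad \Phi(\Gamma)=\int_{\mathbb R}\big[F(\Gamma,\Gamma'/2)-\sqrt\eta\,\big]dz.$$

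**Lemma 3.1.** *If $|I|\le\eta$, then $\Phi(\widetilde\Gamma)\le\Phi(\Gamma)+(1+\sqrt\eta)\,\delta$.*

*Proof.* Define a $C^1$ function on $(0,\infty)\times\mathbb R$ by

$$S(s,\rho)=\begin{cases}\rho\sqrt s,&|\rho|\le\sqrt s,\\ \frac12(s+\rho^2)\operatorname{sgn}\rho,&|\rho|\ge\sqrt s.\end{cases}$$

Then $S_\rho=\max\{\sqrt s,|\rho|\}$ and $F=S_\rho-2\rho S_s$. We claim that, for all real $\rho,\tilde\rho$,

$$S_\rho(s,\tilde\rho)-2\rho S_s(s,\tilde\rho)\le F(s,\rho)+|\rho-\tilde\rho|.\tag{3.3}$$

By scaling, take $s=1$. If $|\tilde\rho|\ge1$, the left side is $(\tilde\rho-\rho)\operatorname{sgn}\tilde\rho$, and (3.3) holds. If $|\tilde\rho|\le1$, the left side is $1-\rho\tilde\rho$. For $|\rho|\le1$, write it as $1-\rho^2+\rho(\rho-\tilde\rho)$. For $\rho\ge1$, write it as $\rho-\tilde\rho-(\rho-1)(1+\tilde\rho)$. The case $\rho\le-1$ is symmetric. This proves (3.3).

Away from finitely many points, $c(z)=U_I'(z)/2$ is the point of $I$ nearest to $U'(z)/2$. Thus $c$ is nondecreasing, with total variation at most $\eta$. Also $\zeta=U_I+\delta-U$ is concave, has maximum $\delta$, and is positive exactly on a bounded interval $(z_-,z_+)$.

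Outside this interval, $\widetilde\Gamma=\Gamma$. Inside it, $\widetilde\Gamma=\Gamma+\zeta$, and we put $\rho=\Gamma'/2$ and $\tilde\rho=\widetilde\Gamma'/2=c(z)-z$. Then

$$\int_{z_-}^{z_+}|\rho-\tilde\rho|\,dz=\frac12\int_{z_-}^{z_+}|\zeta'|\,dz=\delta.\tag{3.4}$$

The function $H=S(\widetilde\Gamma,\tilde\rho)-S(\Gamma,\tilde\rho)$ is piecewise $C^1$ and tends to zero at $z_\pm$. For every real $r$,

$$0\le S_\rho(\widetilde\Gamma,r)-S_\rho(\Gamma,r)\le\frac{\delta}{2\sqrt\eta}.$$

Since $d\tilde\rho=dc-dz$, we obtain the following inequality of measures, which includes the finitely many jumps of $c$:

$$dH\le\big[-F(\widetilde\Gamma,\tilde\rho)+S_\rho(\Gamma,\tilde\rho)-2\rho S_s(\Gamma,\tilde\rho)\big]dz+\frac\delta{2\sqrt\eta}\,dc.$$

Integrating over $(z_-,z_+)$ and using (3.3) and (3.4), we get

$$0\le\Phi(\Gamma)-\Phi(\widetilde\Gamma)+\delta+\tfrac12\delta\sqrt\eta.\qquad∎$$

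This leads to the inequality we need.

**Theorem 3.2.** *Let $I_1,\dots,I_N$ be compact intervals of length at most $\eta$, let $\delta_1,\dots,\delta_N>0$, and put $\Sigma=\sum_i\delta_i$. Every compact interval $J$ with $|J|>2\sqrt\Sigma$ contains a point $z$ such that, for every square-integrable martingale $(m_i)_{i=0}^N$ with $m_0=z$,*

$$\sum_{i=1}^N\delta_i\,\mathbb P(m_i\in I_i)-\operatorname{var}[m_N]\le\Big(\sqrt\eta+\frac{(1+\sqrt\eta)\Sigma}{|J|-2\sqrt\Sigma}\Big)^2.\tag{3.5}$$

*Proof.* Let $\Gamma_N\equiv\eta$, and obtain $\Gamma_{i-1}$ from $\Gamma_i$ by (3.1) with $(I_i,\delta_i)$. Let $w_i$ be the corresponding conjugates, so that $w_N(y)=y^2-\eta$. Write $\Gamma=\Gamma_0$. Jensen's inequality and (3.2) give

$$\mathbb E\,w_{i-1}(m_{i-1})\le\mathbb E\,w_{i-1}(m_i)\le\mathbb E\,w_i(m_i)-\delta_i\mathbb P(m_i\in I_i).$$

Sum over $i$ and use $w_0(z)\ge z^2-\Gamma(z)$. This shows that the left side of (3.5) is at most $\Gamma(z)$. It remains to bound $\min_J\Gamma$.

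By (3.2), $\eta\le\Gamma\le\eta+\Sigma$. Convexity of $U(z)=z^2+\Gamma(z)$ gives $\Gamma(z+t)\ge\Gamma(z)+\Gamma'(z)t-t^2$. Taking $t=\Gamma'(z)/2$ shows that $|\Gamma'|\le2\sqrt\Sigma$. Hence the nonnegative measure $\frac12dU'=dz+\frac12d\Gamma'$ gives $J$ a mass of at least $|J|-2\sqrt\Sigma$.

By Lemma 3.1 and integration by parts,

$$\begin{aligned}(1+\sqrt\eta)\Sigma\ge\Phi(\Gamma)&\ge\int\Big(\sqrt\Gamma-\sqrt\eta-\frac{\Gamma'^2}{4\sqrt\Gamma}\Big)dz=\frac12\int(\sqrt\Gamma-\sqrt\eta)\,dU'\\&\ge\Big(\min_J\sqrt\Gamma-\sqrt\eta\Big)\big(|J|-2\sqrt\Sigma\big).\end{aligned}$$

Choose $z$ to minimize $\Gamma$ on $J$. ∎

The inequality is asymptotically sharp. Place a reward $2\beta^2$ at each point of $2\beta\mathbb Z$ in or next to a long interval $J$. The reward per unit length tends to $\beta$. From any point of $J$, a single martingale step to the two neighboring lattice points gains at least $\beta^2$.

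## 4. Lower and Upper Bounds for State Feedback.

We begin with the lower bound. It needs only a sufficiently long interval of initial states.

**Theorem 4.1.** *Let $\gamma\to\infty$, and let $\kappa\ge0$ and $R>0$ vary with $\gamma$ so that $R\gamma^{-1/4}\to\infty$ and $\kappa R\to0$. Then*

$$\inf_{\psi\in\Psi_\kappa}\ \sup_{y\in[0,R]}K_{\gamma,\kappa}(y;\psi)\ge(\pi-o(1))\sqrt\gamma.$$

*Proof.* Fix $\varepsilon\in(0,1/4)$. Let $\psi\in\Psi_\kappa$, and write the supremum as $\lambda\sqrt\gamma$. We may assume $\lambda\le4$. All the $o(\cdot)$ terms below are uniform in $\psi$, for fixed $\varepsilon$.

*Step 1. Every terminal mean in a long interval occurs.* Put $Z=e_\kappa(Y)$. For $y\in[0,R]$,

$$\mathbb E\int_0^1e^{2\kappa Y}\psi^2dt+\gamma\operatorname{var}[Z(1)]=e^{2\kappa y}K_{\gamma,\kappa}(y;\psi)\le(\lambda+o(1))\sqrt\gamma.\tag{4.1}$$

By Itô's formula,

$$dZ=e^{\kappa Y}\psi\,dt+\big[e^{\kappa y}+\kappa(Z-Z(0))\big]\big(\tfrac\kappa2\,dt+dW\big).$$

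Doob's and Gronwall's inequalities give

$$\mathbb E\sup_{t\le1}|Z(t)-Z(0)|^2\le C\sqrt\gamma=o(R^2).\tag{4.2}$$

Since $e_\kappa(y)=y+o(R)$ on $[0,R]$, we have $M(0,y)=y+o(R)$ there. By Lemma 2.1 and the intermediate value theorem, each point of $[\varepsilon R,(1-\varepsilon)R]$ equals $M(0,y)$ for some $y\in(0,R)$. For such $y$, (4.2) shows that $Y$ leaves $(0,R)$ with probability $o(1)$.

*Step 2. Rescaling.* Put $L=\sqrt\gamma$ and $\Lambda=\sqrt L\,R$. For $t\in[0,L]$, define

$$\xi(t)=\sqrt L\,Y(t/L),\qquad m(t,\xi)=\sqrt L\,M(t/L,\xi/\sqrt L),\qquad m_t=m(t,\xi(t)).$$

Then $\xi$ has unit diffusion coefficient and a drift $v$ with $\int_0^Lv^2dt=\int_0^1\psi^2dt$. Let $\tau$ be its exit time from $(0,\Lambda)$, and put $J=[\varepsilon\Lambda,(1-\varepsilon)\Lambda]$. By Step 1, for every $z\in J$ there is an initial state for which

$$m_0=z,\qquad \mathbb P(\tau\le L)=o(1),\qquad \frac1L\,\mathbb E\int_0^{\tau\wedge L}v^2dt+\operatorname{var}[m_L]\le\lambda+o(1).\tag{4.3}$$

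The function $m(\cdot,\cdot)$ is the same for all these initial states, because the feedback has no memory.

*Step 3. The energy of confinement.* For $\theta\in[0,\varepsilon^2)$ and $j\in\mathbb Z$, let

$$I_j=\theta+[j\varepsilon^2,(j+1)\varepsilon^2),\qquad D_j(t)=\{\xi\in(0,\Lambda):\operatorname{dist}(m(t,\xi),I_j)<\varepsilon^3\}.$$

On average over $\theta$, a point of $(0,\Lambda)$ lies in $1+2\varepsilon$ of the sets $D_j(t)$. We therefore fix $\theta$ so that

$$\sum_j\int_0^L|D_j(t)|\,dt\le(1+2\varepsilon)L\Lambda.$$

Divide $[0,L]$ by points $t_i$ into $N=\lceil\sqrt L\rceil$ intervals of length $\ell=L/N$. Put $\beta=\sqrt{\pi/2}$ and

$$\delta_{ij}=\frac\beta L\int_{t_i}^{t_{i+1}}|D_j(t)|\,dt,\qquad\text{so that}\quad\sum_{i,j}\delta_{ij}\le\beta(1+2\varepsilon)\Lambda.\tag{4.4}$$

Only finitely many $\delta_{ij}$ are nonzero, since $m$ is bounded on $[0,L]\times[0,\Lambda]$. They do not depend on $z$.

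Fix an initial state as in (4.3). Let $\tilde\xi$ have the same initial value and noise as $\xi$, and drift $v\mathbf 1_{\{t<\tau\}}$. On the event $\{m_{t_i}\in I_j\}$, apply Lemma 2.2 to $\tilde\xi$ on $[t_i,t_{i+1}]$, conditionally on the past at $t_i$. By Lemma 2.3, we may take

$$A=\frac{\pi^2}{\varepsilon^2},\qquad V(t,\cdot)=A\mathbf 1_{D_j(t)^c},\qquad \mu(t)=\frac{\pi^2}{(|D_j(t)|+\varepsilon)^2}\ge3\beta^2-\beta\big(|D_j(t)|+\varepsilon\big).$$

The last inequality compares the convex function $\pi^2/h^2$ with its tangent at $h=\sqrt{2\pi}$.

If $t<\tau$ and $|m_t-m_{t_i}|<\varepsilon^3$, then $\tilde\xi(t)=\xi(t)\in D_j(t)$, so the potential vanishes. By Chebyshev's inequality and orthogonality of martingale increments, the total expected potential term, divided by $L$, is at most

$$A\,\mathbb P(\tau\le L)+\frac A{\varepsilon^6N}\sum_i\mathbb E(m_{t_{i+1}}-m_{t_i})^2=A\,\mathbb P(\tau\le L)+\frac{A\operatorname{var}[m_L]}{\varepsilon^6N}=o(1).$$

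Also $(\log\ell)/\ell\to0$. Summing (2.4) over the time intervals gives

$$\frac1L\,\mathbb E\int_0^{\tau\wedge L}v^2dt\ge3\beta^2-\beta\varepsilon-\sum_{i,j}\delta_{ij}\,\mathbb P(m_{t_i}\in I_j)-o(1).\tag{4.5}$$

*Step 4. Choice of the initial state.* List the pairs $(i,j)$ with $\delta_{ij}>0$ in lexicographic order. The corresponding sequence $m_{t_i}$, with repetitions, is a martingale whose final variance is at most $\operatorname{var}[m_L]$.

Apply Theorem 3.2 to the closures of the $I_j$, with $\eta=\varepsilon^2$, and use the resulting $z\in J$ in (4.3). Since $\Lambda\to\infty$, (4.3)–(4.5) yield

$$\lambda\ge3\beta^2-\beta\varepsilon-\Big(\varepsilon+\beta\,\frac{(1+\varepsilon)(1+2\varepsilon)}{1-2\varepsilon}\Big)^2-o(1).$$

Let $\gamma\to\infty$ and then $\varepsilon\to0$. The right side tends to $2\beta^2=\pi$. ∎

We now construct a feedback that attains the constant. It is a periodic, time-dependent variant of the drift of Brownian motion conditioned to stay in an interval (Knight [8]).

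**Theorem 4.2.** *Let $\gamma\ge40$.*

(i) *There is a bounded Borel $\psi$ such that, for $0\le\kappa\le\gamma^{-1/4}$,*

$$\sup_{y\in\mathbb R}K_{\gamma,\kappa}(y;\psi)\le\pi\sqrt\gamma+C\log\gamma.$$

(ii) *There is a bounded Borel $\psi$, of period $1$ in $y$, such that*

$$\int_0^1K_{\gamma,0}(y;\psi)\,dy\le\log(1+\gamma)+C.$$

*Proof.* Let $h\in(0,1]$ and $G>0$ be parameters. Put $\varepsilon=\gamma^{-4}$ and $k=(1-\varepsilon)\pi/h$. Call the points of $h\mathbb Z$ *centers*, and those of $h(\mathbb Z+\frac12)$ *walls*. Let $r(y)\in[-h/2,h/2)$ be the remainder of $y$ modulo $h$. Define

$$q(y)=k\tan(kr(y)),\qquad \psi(t,y)=-\alpha(t)q(y),\tag{4.6}$$

where $\alpha'=k^2\alpha(\alpha-1)$ and $\alpha(1)=1+G/k^2$. Explicitly, $1-1/\alpha(t)=(1-1/\alpha(1))e^{-k^2(1-t)}$. Since $(\log\alpha)'=k^2(\alpha-1)$, we have

$$1<\alpha\le1+G,\qquad\alpha(0)\le2,\qquad k^2\int_0^1\alpha\,dt\le k^2+\log(1+G).$$

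*The energy.* Let $\Theta(y)=-\log\cos(kr(y))$. Then $k^2r^2\le2\Theta\le q^2/k^2$ and $\Theta\le\log(1/\varepsilon)$. Between walls, $\Theta'=q$ and $\Theta''=k^2+q^2$. At the walls $\Theta$ has concave corners, so the local time terms in the Itô–Tanaka formula are nonpositive. The remaining drift of $2\alpha\Theta(Y)$ is

$$2\alpha'\Theta-2\alpha^2q^2+\alpha(k^2+q^2)\le\alpha k^2-\psi^2.$$

Hence, for every stopping time $\vartheta\le1$,

$$\mathbb E\Big[\int_\vartheta^1\psi^2dt+G\,r(Y(1))^2\,\Big|\,\mathcal F_\vartheta\Big]\le k^2+\log(1+G)+2\alpha(\vartheta)\Theta(Y(\vartheta)).\tag{4.7}$$

*Visits to the walls.* Between walls, $f=r\tan(kr)$ satisfies $\frac12f''-qf'=k$ and $qf'\ge0$. Thus $\frac12f''+\psi f'\le k$. At a wall, $f\ge h/(8\varepsilon)$. By optional stopping, from any initial pair $(t,y)$,

$$\mathbb P(Y\text{ hits a wall by time }1)\le8\varepsilon\,(f(y)+k)/h.\tag{4.8}$$

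From a center, this probability is at most $p=8\pi\varepsilon/h^2$.

Let $\vartheta_j$ be the time at which $Y$ completes its $j$th passage from the set of centers to the set of walls. Let $\nu$ be the number of passages completed by time $1$. The strong Markov property gives $\mathbb P(\nu\ge j)\le p^j$. If $Y$ starts at $y\in[0,h]$, the first center it can visit is $0$ or $h$. Each passage allows a move to an adjacent center only. Therefore

$$|Y(t)-h/2|\le h/2+|r(Y(t))|+jh,\qquad|Y(t)-y|\le(j+2)h,\qquad t<\vartheta_{j+1}.\tag{4.9}$$

*Proof of* (i). Take $h=\sqrt{2\pi}\,\gamma^{-1/4}$ and $G=\gamma^2$. By periodicity, assume $y\in[0,h]$. We have

$$k^2\le\tfrac\pi2\sqrt\gamma,\qquad p=4\gamma^{-7/2},\qquad\kappa h\le C\gamma^{-1/2}.$$

The right side of (4.7) is at most $\frac\pi2\sqrt\gamma+C\log\gamma$ for $\vartheta=0$, and at most $C\gamma^2\log\gamma$ for every $\vartheta$. Splitting the integral at the times $\vartheta_j$ gives

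$$\begin{aligned}\mathbb E\int_0^1e^{2\kappa(Y-y)}\psi^2dt&\le e^{4\kappa h}\big(\tfrac\pi2\sqrt\gamma+C\log\gamma\big)+C\gamma^2\log\gamma\sum_{j\ge1}e^{2\kappa(j+2)h}p^j\\&\le\tfrac\pi2\sqrt\gamma+C\log\gamma.\end{aligned}\tag{4.10}$$

Also by (4.7), $\mathbb E\,r(Y(1))^2\le C\gamma^{-3/2}$. The variance is at most the mean square distance from the constant $e_\kappa(h/2-y)$. By (4.9),

$$\begin{aligned}\operatorname{var}[e_\kappa(Y(1)-y)]&\le\mathbb E\Big[e^{2\kappa(\nu+2)h}\big(h/2+|r(Y(1))|+\nu h\big)^2\Big]\\&\le e^{4\kappa h}\big(h/2+C\gamma^{-3/4}\big)^2+Cp\le\frac\pi{2\sqrt\gamma}+\frac C\gamma.\end{aligned}\tag{4.11}$$

Together, (4.10) and (4.11) prove (i).

*Proof of* (ii). Take $h=1$ and $G=\gamma$, and let $|y|<1/2$. If no wall is hit, then $Y(1)=r(Y(1))$. If a wall is hit, we restart (4.9) at that time, and find that the conditional expectation of $Y(1)^2$ is at most $C$. Since $\operatorname{var}[Y(1)]\le\mathbb E\,Y(1)^2$, (4.7) and (4.8) give

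$$K_{\gamma,0}(y;\psi)\le\pi^2+\log(1+\gamma)+4\Theta(y)+C\gamma\varepsilon\,(f(y)+k).$$

Over one period, $\int\Theta\le\log2$ and $\int f\le\log(1/\varepsilon)$. This proves (ii). ∎

The two theorems determine the trade-off between energy and variance.

**Corollary 4.3.** *Let $\mathcal E(v)$ be the infimum of $\sup_y\mathbb E\int_0^1\psi^2dt$ over those $\psi\in\Psi_0$ with $\sup_y\operatorname{var}[Y(1)]\le v$. Then*

$$\lim_{v\downarrow0}v\,\mathcal E(v)=\frac{\pi^2}4.$$

*Proof.* Theorem 4.1 gives $\mathcal E(v)+\gamma v\ge(\pi-o(1))\sqrt\gamma$. Take $\sqrt\gamma=\pi/(2v)$ to obtain the lower bound. For the upper bound, choose $\gamma$ so that the right side of (4.11) equals $v$, and use (4.10) with $\kappa=0$. ∎

The order $\sqrt\gamma$ is not special to one dimension. Consider (2.1) in $\mathbb R^n$ with an $n$-dimensional Brownian motion, and put

$$K^{(n)}_\gamma=\inf_{\psi\in\Psi_0}\sup_{y\in\mathbb R^n}\Big\{\mathbb E\int_0^1|\psi|^2dt+\gamma\,\mathbb E\big|Y(1)-\mathbb E[Y(1)]\big|^2\Big\}.$$

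**Theorem 4.4.** *For fixed $n$ and $\gamma\to\infty$,*

$$(n-o(1))\sqrt\gamma\le K^{(n)}_\gamma\le(n\pi+o(1))\sqrt\gamma.$$

*Proof.* For the upper bound, apply Theorem 4.2(i) in each coordinate.

For the lower bound, suppose that $\psi$ has worst-case cost $\lambda\sqrt\gamma$ with $\lambda\le4n$. Rescale as in Step 2 of Theorem 4.1. The map $m(0,\cdot)$ is continuous and differs from the identity by at most $L\sqrt\lambda$. By Brouwer's fixed point theorem, it is onto. If the initial state is chosen with $m_0=z$, then $\mathbb E|\xi(t)-z|^2\le C_nL^2$ on $[0,L]$.

Let $O=[0,\Lambda]^n$, with $\Lambda>0$ arbitrary. For $z\in O$, put

$$V_z(t,\xi)=|m(t,\xi)-z|^2+L^{-4}\operatorname{dist}(\xi,O)^2.$$

Since $\mathbb E|m_t-z|^2\le\mathbb E|m_L-z|^2$, the chosen initial state satisfies

$$\frac1L\,\mathbb E\int_0^L\big(|v|^2+V_z(t,\xi(t))\big)dt\le\lambda+C_nL^{-2}.\tag{4.12}$$

The logarithmic Sobolev inequality [11, Theorem 8.14] states that

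$$\int|\nabla f|^2\ge\int f^2\log f^2+n+\frac n2\log\pi\qquad\text{when }\int f^2=1.$$

By Jensen's inequality, $\int f^2(\log f^2+V_z)\ge-\log\int e^{-V_z}$. This is the usual route to an eigenvalue bound of Keller's type [7]. It shows that (2.3) holds with $\mu_z(t)$ equal to the point of $[0,A]$ nearest to

$$n-\log\Big(\pi^{-n/2}\int e^{-V_z(t,\xi)}d\xi\Big).$$

Integrating first in $z$, we obtain

$$\frac1{|O|}\int_Oe^{-\mu_z(t)}dz\le e^{-A}+e^{-n}\big(1+\sqrt\pi L^2/\Lambda\big)^n.$$

Apply Lemma 2.2 with $\ell=L$ to (4.12), average over $z\in O$, use Jensen's inequality, and let $\Lambda\to\infty$. The result is

$$\lambda\ge-\log(e^{-A}+e^{-n})-C_{n,A}\frac{\log L}L.$$

Let $L\to\infty$ and then $A\to\infty$. ∎

## 5. The Modified LQ Problem.

We now solve Problem (SF) asymptotically, starting with additive noise.

**Theorem 5.1.** *Let* (H1) *hold. Then $\Delta_{\rm MF}$, $\Delta_{\rm SF}$ and $\Delta_{\rm AF}$ depend on the data only through $\gamma$, and* (1.4) *holds. Moreover, for $\gamma\ge40$ there is a state feedback whose price is periodic in $x$, with average at most $\log(1+\gamma)+C$.*

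*Proof.* Let $p_0$ solve $p_0'+2ap_0+q_0-b^2p_0^2=0$ with $p_0(T)=g_0$, and put $v=u+bp_0X$. Completing the square gives

$$J_0(x;u)-J_0(x;\bar u_0)=\mathbb E\int_0^Tv^2ds.\tag{5.1}$$

Define

$$\rho(s)=\exp\int_s^T(a-b^2p_0),\qquad \tau=\int_0^T\rho^2ds,\qquad t(s)=\frac1\tau\int_0^s\rho^2.$$

Then $d(\rho X)=\rho\,(bv\,ds+\sigma\,dW)$. In particular, $\operatorname{var}[\bar X_0(T)]=\sigma^2\tau$ and $\gamma=b^2g\tau$. The process

$$Y(t(s))=\frac{\rho(s)X(s)}{\sigma\sqrt\tau}$$

has unit diffusion coefficient on $[0,1]$ and drift $\psi=b\sqrt\tau\,v/(\sigma\rho)$. By (5.1),

$$\Delta(x;u)=\mathbb E\int_0^1\psi^2dt+\gamma\operatorname{var}[Y(1)].$$

This transformation maps the state feedbacks bijectively onto $\Psi_0$ and preserves affinity. Theorems 4.1 and 4.2, with $\kappa=0$ and $R=\sqrt\gamma$, give the assertions about $\Delta_{\rm SF}$ and the average.

Next, let $\theta(t)=(\gamma^{-1}+1-t)^{-1}$. For any control, Itô's formula with $c=\mathbb E[Y(1)]$ gives

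$$\Delta(x;u)=\log(1+\gamma)+\theta(0)(y-c)^2+\mathbb E\int_0^1\big(\psi+\theta(Y-c)\big)^2dt.$$

The last two terms vanish for $\psi=-\theta(Y-\mathbb E[Y])$. Hence $\Delta_{\rm MF}=\log(1+\gamma)$.

Finally, let $\psi(t,y)=c_1(t)y+c_0(t)$. The mean of the control is affine in the initial state, with slope $c_1(t)\exp\int_0^tc_1$. A bounded price therefore forces $c_1=0$ almost everywhere. Then $\operatorname{var}[Y(1)]=1$, and the best choice is $c_0=0$. Thus $\Delta_{\rm AF}=\gamma$. ∎

The optimal control above gives $\operatorname{var}[Y(1)]=1/(1+\gamma)$. So a small variance $v$ costs energy less than $\log(1/v)$ with the mean, compared with $(\pi^2/4+o(1))/v$ in the worst case without it.

We turn to Yong's example.

**Theorem 5.2.** *Let* (H2) *hold with $b\ne0$ and $g_0\ge0$ fixed. Let $g$ and $T$ vary so that $\gamma\to\infty$ and $T\sqrt\gamma\to0$. Then*

$$\Delta_{\rm MF}\sim\log\gamma,\qquad\Delta_{\rm SF}\sim\pi\sqrt\gamma,\qquad\Delta_{\rm AF}\sim\frac\gamma{1+\gamma T}.$$

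*Proof.* Note that $T\to0$. By [20, Theorem 4.2 and Section 5], the minima of $J_0$ and $\widehat J_0$ are $p_0(0)x^2$ and $\Pi(0)x^2$, where

$$\begin{aligned}p_0'+p_0-b^2p_0^2&=0,&p_0(T)&=g_0,\\ P'+P-b^2P^2&=0,&P(T)&=g_0+g,\\ \Pi'+P-b^2\Pi^2&=0,&\Pi(T)&=g_0.\end{aligned}$$

We have $0\le p_0\le g_0e^T$ and $0\le\Pi\le g_0+\int_0^TP$. Solving the equation for $P$ gives

$$b^2\int_0^TP\,ds=\log\big(1+b^2(g_0+g)(e^T-1)\big)=\log\gamma+o(1).$$

Since $T\log\gamma\to0$, subtracting the first equation from the third yields

$$\Delta_{\rm MF}=b^2\int_0^Te^{-b^2\int_0^s(\Pi+p_0)}\,[P(s)-p_0(s)]\,ds\sim\log\gamma.$$

Under a state feedback, $X$ solves a linear equation with bounded random coefficients, so it keeps its sign. By symmetry, it suffices to consider $x>0$. Identity (5.1) holds again with $v=u+bp_0X$. Put $\kappa=\sqrt T$, and define $Y$ by

$$X(s)=\rho(s)\,e^{\kappa Y(s/T)},\qquad \rho(s)=\exp\Big(-\int_0^s\big(b^2p_0+\tfrac12\big)\Big)=1+O(T).$$

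Then $Y$ solves (2.1), for a rescaled Brownian motion, with $y=\kappa^{-1}\log x$ and $\psi=\kappa bv/X$. The state feedbacks on $x>0$ correspond exactly to $\Psi_\kappa$. Moreover,

$$b^2\int_0^Tv^2ds=\int_0^1X(Tt)^2\psi^2dt,\qquad b^2g\operatorname{var}[X(T)]=\gamma x^2\rho(T)^2\operatorname{var}[e_\kappa(Y(1)-y)].$$

Hence, uniformly in $x$ and $\varphi$,

$$\Delta(x;\varphi)=(1+O(T))\,K_{\gamma,\kappa}(y;\psi).\tag{5.2}$$

Since $\kappa\gamma^{1/4}\to0$, we can choose $R$ with $R\gamma^{-1/4}\to\infty$ and $\kappa R\to0$. Theorems 4.1 and 4.2(i) now give $\Delta_{\rm SF}\sim\pi\sqrt\gamma$.

Under (H2), an affine feedback is linear, and $\psi$ then depends on $t$ only. With $\omega(t)=\exp(\kappa\int_0^t\psi)$, (5.2) becomes

$$\Delta(x;\varphi)=(1+O(T))\Big[\frac1T\int_0^1\omega'(t)^2dt+\gamma\,\omega(1)^2\Big],\qquad\omega(0)=1.$$

The bracket is minimized by the affine function $\omega$ with $\omega(1)=1/(1+\gamma T)$, and its minimum is $\gamma/(1+\gamma T)$. ∎

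Some restriction on the horizon is necessary in Theorem 5.2. The last computation uses only $T\to0$, and it gives $\Delta_{\rm SF}\le\Delta_{\rm AF}\le(1+o(1))/T$. If $T\to0$ and $T\sqrt\gamma\to\infty$, it is therefore cheaper to drive every initial state toward the origin than to pay $\pi\sqrt\gamma$.

We have not determined the limit when $T\sqrt\gamma$ tends to a positive constant, or the exact constant in Theorem 4.4 for $n\ge2$. Systems with control in the diffusion are also not covered, since Lemma 2.2 relies on Girsanov's theorem.
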